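\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pair}{\operatorname{pair}}

\title{Order Sixteen with Five Matrix Products:\\ Packed Chebyshev-type Iterations for Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chebyshev-accelerated Newton-Schulz method (CANS) of Grishina, Smirnov and Rakhuba computes the polar factor of a matrix and converges quadratically with two matrix products per step. We obtain convergence of order $16$ with five products per step. First, we prove that the optimal odd polynomial of degree $2d-1$ reduces any error $\varepsilon<1$ to at most $\varepsilon^d$. Second, we apply this polynomial for $d=16$ with five products, by packing two commuting symmetric products into one general product. Together with an explicit initial phase, this orthogonalizes any real or complex matrix with singular values in $[a,1]$ to accuracy $\varepsilon$ with fewer than $\log_2(1/a)+\frac54\log_2\log_2(1/\varepsilon)+5$ products and quadratic additional work per product. No relation between $a$ and $\varepsilon$ is assumed. The coefficient $5/4$ compares with $2$ for cubic CANS, $1.89$ for the quintic Polar Express and $1.58$ for CANS with the best exact evaluation scheme known to us. We also prove a lower bound of the same form with coefficient $1$.
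\end{abstract}

\section{Introduction}

Let $X=U\Sigma V^*$ be the reduced singular value decomposition of a real or complex $m\times n$ matrix, $m\ge n$, with singular values in $[a,1]$, where $0<a<1$. Its polar factor $W=UV^*$ is the nearest matrix with orthonormal columns. An odd polynomial $p(x)=xh(x^2)$ acts on $X$ by
\[
p(X)=Xh(X^*X)=Up(\Sigma)V^*,\qquad\text{so that}\qquad \|p(X)-W\|_2\le\max_{x\in[a,1]}|p(x)-1|.
\]
Newton-Schulz iterations compose such polynomials. Their cost is commonly reported as the number of matrix products, or \emph{matmuls}.

In the CANS method of \citet{cans}, each polynomial is the best odd approximation of $1$ on the current range of singular values. For cubics, which take two matmuls, they prove $\varepsilon_{j+1}\le\varepsilon_j^2$ and $\varepsilon_{j+1}/\varepsilon_j^2\to3/4$. This guarantees accuracy $\varepsilon$ after
$2\log_2(1/a)+2\log_2\log_2(1/\varepsilon)+O(1)$ matmuls. The coefficient of the second term is the price of doubling the number of correct digits. It equals $s/\log_2d$ for an iteration of order $d$ with $s$ matmuls per step.

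In this work we lower that price to $5/4$. Our contributions are the following.
\begin{itemize}
\item We extend the convergence result of \citet{cans} to every degree $2d-1$. We prove $\varepsilon_{j+1}\le\varepsilon_j^d$ and find the limit of $\varepsilon_{j+1}/\varepsilon_j^d$ (Section~\ref{sec:error}).
\item We perform CANS steps of orders $4$, $8$ and $16$ with $3$, $4$ and $5$ matmuls. None of these three counts can be lowered. Standard evaluation of a step of order $d$ takes $d$ matmuls (Sections~\ref{sec:pack} and~\ref{sec:iter}).
\item We give a closed-form initial phase with one matmul per factor of two in $1/a$ (Section~\ref{sec:init}). The complete method uses fewer than
\[
\log_2\frac1a+\frac54\log_2\log_2\frac1\varepsilon+5
\]
matmuls for every $a$ and every $\varepsilon<1/4$. For $a\le1/2$ and $\varepsilon\le1/8$, at least $\log_2\frac1a+\log_2\log_2\frac1\varepsilon-3$ matmuls are necessary (Section~\ref{sec:appl}).
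\end{itemize}
As in \citet{cans}, we count matmuls and leave out linear operations of quadratic cost. Besides sums and scalings, we use conjugate transposition for complex matrices and shifted running sums for real ones. All results are for exact arithmetic.

\section{Related work}

\textbf{Iterative methods.} Polynomial iterations of arbitrary order are due to \citet{kovarik} and \citet{bjorck}. The optimally scaled cubic appears in \citet{chen}. \citet{polarexpress} prove that the greedy composition used in CANS is optimal for a prescribed sequence of degrees, and bound its error after $T$ steps of degree $2d-1$ by $(1-a^2)^{d^T}$. We replace $1-a^2$ by $(1-a)/(1+a)$, which halves the leading term of the resulting iteration bound as $a\to0$. \citet{eremenko} determine the asymptotics of the best polynomial approximation of the sign function as the degree grows. Our application needs bounds that hold at each degree and on each interval.

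\textbf{Evaluation of matrix polynomials.} The scheme of \citet{paterson} gives a step of order $5$ with four matmuls. \citet{sastre} evaluates most polynomials of degree eight with three products, and \citet{rubensson} extend this to all real polynomials of that degree. Applied to $h$, this gives order $9$ with five matmuls. Our Proposition~\ref{prop:eval} adapts their idea of multiplying two polynomials with matching leading terms. For related problems, \citet{sao} obtains the coefficient $1.54$ for Neumann series from a numerically computed kernel. For the sign of a symmetric matrix, \citet{rubensson} obtain order $20$ with six products, that is, the coefficient $1.39$. Their polynomials are not odd and do not apply to general polar factors. \citet{polarswitch} search numerically for polar circuits at the low accuracy needed by the Muon optimizer. The best accuracy for a given number of products is posed as an open problem in \citet[Section~6.3]{simons}. That problem permits only sums and scalings between products, a narrower model than ours.

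\textbf{Symmetric products.} Running the iteration on $X^*X$ is a standard reformulation \citep{higham,polarexpress}. Its products are symmetric, which dedicated kernels can exploit \citep{dion}. Carrying two real quantities in one complex quantity is familiar from the fast Fourier transform. \citet{dumas} and \citet{caday} use transposition symmetry to save real products when multiplying a complex matrix by its adjoint. We use symmetry to obtain two polynomials in $X^*X$ from one matmul, and we design the iteration around such pairs.

\section{Optimal odd polynomials and packed iterations}

\subsection{The error of optimal odd polynomials}\label{sec:error}

We keep the notation of \citet{cans}. Thus $L_d$ is the space of real odd polynomials of degree at most $2d-1$. For $0<a<b$, the best uniform approximation of $1$ on $[a,b]$ from $L_d$ is $p_{d,a,b}$, and its error is $\varepsilon(d,a,b)$. Rescaling $x$ shows that this error depends only on $d$ and $a/b$.

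By their Theorem~3.1, $p_{d,a,b}$ is unique, and $p_{d,a,b}-1$ attains its largest modulus with alternating signs at $d+1$ points. At least $d-1$ of these points are interior. The nonzero even polynomial $p_{d,a,b}'$ therefore has at least $2d-2$ zeros, so $p_{d,a,b}$ has degree exactly $2d-1$.

\begin{proposition}\label{prop:error}
Let $d\ge1$, $0<a<b$ and $\rho=(b-a)/(b+a)$.
\begin{enumerate}[label=(\roman*)]
\item We have $\frac13\rho^{2d}\le\varepsilon(d,a,b)\le\rho^d$.
\item For fixed $d$, the ratio $\varepsilon(d,a,b)/\rho^d$ tends to $2^{1-2d}\binom{2d}{d}$ as $\rho\to0$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{apx:error}. \end{proof}

CANS of degree $2d-1$ starts from $X_0=X$ and $[a_0,b_0]=[a,1]$, and sets
\[
X_{j+1}=p_{d,a_j,b_j}(X_j),\qquad \varepsilon_{j+1}=\varepsilon(d,a_j,b_j),\qquad [a_{j+1},b_{j+1}]=[1-\varepsilon_{j+1},1+\varepsilon_{j+1}].
\]
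Put $\varepsilon_0=(1-a)/(1+a)$. The value of $\rho$ for $[a_j,b_j]$ is then $\varepsilon_j$, and we obtain the following.

\begin{corollary}\label{cor:conv}
For every $d\ge2$, $j\ge0$ and $T\ge1$,
\[
\varepsilon_{j+1}\le\varepsilon_j^d,\qquad
\lim_{j\to\infty}\frac{\varepsilon_{j+1}}{\varepsilon_j^d}=2^{1-2d}\binom{2d}{d},\qquad
\|X_T-W\|_2\le\Big(\frac{1-a}{1+a}\Big)^{d^T}.
\]
\end{corollary}

For $d=2$, the first two statements are those of \citet{cans}.

\subsection{Two products in one matmul}\label{sec:pack}

\begin{definition}
A \emph{product algorithm} is a finite sequence of operations of two kinds: matmuls, and real-affine maps of the entries computed so far. The sequence may depend on $m,n,a$ and $\varepsilon$, but not on $X$.
\end{definition}

CANS and all other polynomial iterations with precomputed coefficients are product algorithms. Affine maps do not raise degrees and a matmul at most doubles them. Hence
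\begin{equation}\label{eq:degree}
\text{after $N$ matmuls, every entry is a polynomial of degree at most $2^N$}
\end{equation}
in the real and imaginary parts of the entries of $X$.

Our lower bounds allow matmuls of any size. Our algorithms use two matmuls involving $X$. Their other matmuls multiply an $n\times n$ matrix by an $n\times n$ matrix in the complex case, and by a real matrix with at most $n+1$ columns in the real case. They perform $O(n^2)$ further operations per matmul and store $O(n^2)$ numbers besides the input and output.

\begin{proposition}\label{prop:pack}
Let $A,B,C$ be commuting $n\times n$ matrices, all Hermitian or all real symmetric. Then
\[
\pair(A;B,C):=(AB,AC)
\]
can be computed with one matmul and $O(n^2)$ additions, conjugations and scalings. The matmul is $A(B+\mathrm iC)$ in the complex case. In the real case it is $A\big([B\;\,0]+[0\;\,C]\big)$, where $0$ is a single zero column.
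\end{proposition}
\begin{proof} See Appendix~\ref{apx:pack}. \end{proof}

Every square matrix passed to $\pair$ below is a real polynomial in $G=X^*X$, so the hypothesis always holds.

\subsection{Newton-Schulz iterations based on packed products}\label{sec:iter}

Represent the current iterate as $XZ$, where $Z$ is a real polynomial in $G$, and let $M=GZ^2$ be its Gram matrix. Applying $p(x)=xh(x^2)$ replaces $Z$ by $Zh(M)$ and $M$ by $Mh(M)^2$. These two updates share a factor:
\begin{equation}\label{eq:update}
(Z,M)\leftarrow\pair\big(h(M);\,Z,\,Mh(M)\big).
\end{equation}
It remains to compute $h(M)$ and $Mh(M)$ together. We can do so while doubling the degree with every matmul.

\begin{proposition}\label{prop:eval}
Let $k\in\{1,2,3,4\}$, let $h$ be a real polynomial of degree exactly $2^k-1$, and let $M$ be Hermitian or real symmetric. Then $h(M)$ and $Mh(M)$ can be computed together with $k$ matmuls.
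\end{proposition}
\begin{proof} See Appendix~\ref{apx:eval}. \end{proof}

The main case is $k=4$. It rests on the fact that every monic real polynomial of degree $15$ can be written as
\begin{equation}\label{eq:decomp}
h(y)=\big(yg(y)+r(y)\big)\,g(y)+s(y),\qquad \deg g=7,\quad\deg r\le4,\quad\deg s\le3,
\end{equation}
with real polynomials $g,r,s$. They are found by back substitution.

\begin{theorem}\label{th:step}
Let $k\in\{1,2,3,4\}$, $d=2^k$ and $T\ge1$. The iterate $X_T$ of CANS of degree $2d-1$ can be computed with $(k+1)T+2$ matmuls. In particular, $5T+2$ matmuls give
\[
\|X_T-W\|_2\le\Big(\frac{1-a}{1+a}\Big)^{16^T}.
\]
Every product algorithm that computes $X_T$ for all admissible $X$ uses at least $T\log_2(2^{k+1}-1)$ matmuls.
\end{theorem}
\begin{proof}
Start from $Z=I$ and $M=X^*X$. Each step takes $k$ matmuls by Proposition~\ref{prop:eval} and one more for \eqref{eq:update}. The last matmul forms $XZ$. The error bound is Corollary~\ref{cor:conv}.

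For the lower bound, let $E$ consist of the first $n$ columns of the $m\times m$ identity. For $X=xE$ with $x\in[a,1]$, the first entry of $X_T$ is a polynomial in $x$ of degree exactly $(2d-1)^T$. Now apply \eqref{eq:degree}.
\end{proof}

For $k=4$ the lower bound exceeds $4.95\,T$. Table~\ref{tab:rates} compares the rates.

\begin{table}[ht]
\centering
\caption{Matmuls per doubling of the number of correct digits. The orders are exact by Corollary~\ref{cor:conv}.}\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Method & Degree & Order $d$ & Matmuls $s$ & $s/\log_2d$\\
\midrule
Cubic CANS & 3 & 2 & 2 & 2.00\\
Quintic CANS, Polar Express & 5 & 3 & 3 & 1.89\\
CANS with Paterson-Stockmeyer & 9 & 5 & 4 & 1.72\\
CANS with the degree-eight scheme & 17 & 9 & 5 & 1.58\\
\midrule
Theorem~\ref{th:step}, $k=2$ & 7 & 4 & 3 & 1.50\\
Theorem~\ref{th:step}, $k=3$ & 15 & 8 & 4 & 1.33\\
Theorem~\ref{th:step}, $k=4$ & 31 & 16 & 5 & \textbf{1.25}\\
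\bottomrule
\end{tabular}
\end{table}

\section{Polynomials that double their derivative at $x=0$}\label{sec:init}

\citet{cans} precede their iteration by a polynomial that has a large derivative at zero and moves the singular values into $[1-\delta,1+\delta]$. Packed products allow a closed-form polynomial for this purpose. Define polynomials in $y$ by
\begin{equation}\label{eq:fejer}
S_0=y,\quad F_0=1,\qquad S_{i+1}=4(1-S_i)S_i,\quad F_{i+1}=4(1-S_i)F_i.
\end{equation}
Then $S_i=yF_i$. If $y=\sin^2\theta$, then $S_i=\sin^2(2^i\theta)$, so $F_i$ is a multiple of a Fej\'er kernel. Put
\[
h_\ell(y)=\frac{15}{32}\Big(1+\sum_{i=0}^{\ell}2^{-i}F_i(y)\Big),\qquad q_\ell(x)=xh_\ell(x^2).
\]
Summing the iterates of a folding map with geometric weights is in the spirit of the approximation of $x^2$ by \citet{yarotsky}.

\begin{proposition}\label{prop:init}
Let $\ell\ge0$ be an integer.
\begin{enumerate}[label=(\roman*)]
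\item Given $G$, the matrices $h_\ell(G)$ and $Gh_\ell(G)$ can be computed together with $\ell$ matmuls.
\item We have $q_\ell'(0)=\frac{15}{16}2^\ell$, and $0\le q_\ell\le\frac54$ on $[0,1]$.
\item We have $q_\ell\ge\frac34$ on $[2^{-\ell},1]$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{apx:init}. \end{proof}

Thus $q_\ell(X)$ costs $\ell+2$ matmuls. With $12$ matmuls we get $\delta=1/4$ and derivative $960$ at zero. The $12$-matmul composition listed by \citet{cans} has $\delta=0.3$ and derivative about $347$.

\section{Application to orthogonalization}\label{sec:appl}

Algorithm~\ref{alg:main} applies $q_\ell$ and continues with packed CANS steps.

\begin{algorithm}[ht]
\caption{Orthogonalization with packed products.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input} Matrix $X$ with singular values in $[a,1]$; accuracy $0<\varepsilon<1/4$.
\STATE $\ell=\lceil\log_2(1/a)\rceil$, \quad $J=\lceil\log_2\log_2(1/\varepsilon)\rceil-1$
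\STATE $S=X^*X$, \quad $F=I$, \quad $H=2I$, \quad $K=2S$
\FOR{$i=1,\dots,\ell$}
\STATE $(S,F)\leftarrow\pair(4(I-S);S,F)$
\STATE $H\leftarrow H+2^{-i}F$, \quad $K\leftarrow K+2^{-i}S$
\ENDFOR
\STATE $H\leftarrow\frac{15}{32}H$, \quad $K\leftarrow\frac{15}{32}K$, \quad $Z=I$, \quad $\delta=\frac14$, \quad $t=J$
\WHILE{$t>0$}
\STATE $(Z,M)\leftarrow\pair(H;Z,K)$
\STATE Set $k=\min(t,4)$ and write $p_{2^k,1-\delta,1+\delta}(x)=xh(x^2)$
\STATE $(H,K)\leftarrow(h(M),Mh(M))$ by Proposition~\ref{prop:eval}
\STATE $\delta\leftarrow\delta^{2^k}$, \quad $t\leftarrow t-k$
\ENDWHILE
\STATE \textbf{Return} $X(ZH)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $0<a<1$ and $0<\varepsilon<1/4$.
\begin{enumerate}[label=(\roman*)]
\item For every real or complex $X$ with singular values in $[a,1]$, the output of Algorithm~\ref{alg:main} is within $\varepsilon$ of $W$ in the spectral norm. The number of matmuls is
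\[
\ell+J+\Big\lceil\frac J4\Big\rceil+3\;<\;\log_2\frac1a+\frac54\log_2\log_2\frac1\varepsilon+5.
\]
\item Let $a\le1/2$ and $\varepsilon\le1/8$. If a product algorithm with $N$ matmuls has this guarantee for all real inputs of some size $m\times n$, then
\[
N\;\ge\;\log_2\frac{\ln\frac1{3\varepsilon}}{\ln\frac{1+a}{1-a}}\;\ge\;\log_2\frac1a+\log_2\log_2\frac1\varepsilon-3.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{apx:main}. \end{proof}

For example, let $a=2^{-10}$. Accuracy $2^{-32}$ takes $18$ matmuls, and $14$ are necessary. Accuracy $2^{-512}$ takes $23$, and $18$ are necessary. The polar factor of a Hermitian matrix is its sign, so the upper bound also applies to the matrix sign function.

\begin{remark}
The coefficient $5/4$ can be lowered for tall matrices. Suppose that $k\ge5$ and $m\ge2^{k-1}n$. For $i=0,\dots,k-1$, stack $M,M^2,\dots,M^{2^i}$ and multiply the stack by $M^{2^i}$. These $k$ matmuls are no larger than the product $XZ$, and they yield all powers up to $M^{2^k}$. Proposition~\ref{prop:eval} therefore holds for this $k$, with $O(mn)$ storage and additional work. Replacing $4$ by $k$ in the choice of degrees turns $5/4$ into $1+1/k$. The upper and lower bounds thus agree to leading order as $m/n\to\infty$.
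\end{remark}

\section{Conclusion}

We proved that CANS of degree $2d-1$ raises its error to at least the $d$-th power at every step, and that a step of order $16$ takes five matmuls. The resulting count is within a factor $5/4$ and an additive constant of the optimum, uniformly in the condition number and the accuracy. For square matrices we have not closed the gap between $1$ and $5/4$.

The results concern the number of matmuls, and we report no experiments. Where a symmetric product can be computed at half price, a packed matmul takes about as many flops as its two halves, so packing then saves calls rather than flops. We have also not analyzed rounding errors. Forming $X^*X$ squares the condition number, and the real unpacking uses running sums of length $O(n)$, so use in low precision would need a separate study.

\appendix

\section{Proof of Proposition~\ref{prop:error}}\label{apx:error}

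After rescaling, $[a,b]=[1-\rho,1+\rho]$. Parametrize this interval by
\[
x=|1-\rho\zeta|,\qquad \zeta=e^{\mathrm i\varphi},\qquad x^2=1+\rho^2-2\rho\cos\varphi.
\]
The functions $h(x^2)$ with $h$ real and $\deg h<d$ are exactly the real cosine polynomials of degree less than $d$. Let $c_j=4^{-j}\binom{2j}{j}$, so that
\[
(1-z)^{-1/2}=\sum_{j\ge0}c_jz^j,\qquad (1-z)^{-3/2}=\sum_{j\ge0}(2j+1)c_jz^j,\qquad (2j+2)c_{j+1}=(2j+1)c_j.
\]

\emph{Upper bound in (i).} Put $P(z)=\sum_{j<d}c_jz^j$ and $R(z)=1-(1-z)P(z)^2$. This is the residual of the classical iteration of order $d$ \citep{bjorck,kenney}, which we use at a complex argument. The recurrence for $c_j$ gives $P-2(1-z)P'=2dc_dz^{d-1}$, and hence
\[
R'(z)=2dc_d\,z^{d-1}P(z),\qquad R(0)=0,\qquad R(1)=1.
\]
So $R(z)=2c_dz^d+O(z^{d+1})$, and the coefficients of $R$ are nonnegative with sum $1$. It follows that $|R(z)|\le|z|^d$ for $|z|\le1$.

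The function $|P(\rho\zeta)|^2$ is a real cosine polynomial of degree less than $d$. Therefore there is $p\in L_d$ with
\begin{equation}\label{eq:trial}
p(x)=x\,|P(\rho\zeta)|^2=|1-R(\rho\zeta)|.
\end{equation}
It satisfies $|p(x)-1|\le|R(\rho\zeta)|\le\rho^d$.

\emph{Lower bound in (i).} Write $p_{d,a,b}(x)=xh(x^2)$ and $\varepsilon=\varepsilon(d,a,b)$. Then $|1/x-h(x^2)|\le\varepsilon/x$. The function $\psi=\zeta^d/(1-\rho\zeta)$ has modulus $1/x$, and its Fourier series contains only frequencies at least $d$. If $\langle\cdot\rangle$ denotes the mean over $\varphi\in[0,2\pi]$, then $\langle h(x^2)\psi\rangle=0$. Thus
\[
|\langle\psi/x\rangle|\le\varepsilon\langle x^{-2}\rangle=\frac{\varepsilon}{1-\rho^2}.
\]
Since $\psi/x=\zeta^d(1-\rho\zeta)^{-3/2}(1-\rho\bar\zeta)^{-1/2}$, we also have
\[
\langle\psi/x\rangle=\sum_{j\ge0}\beta_j\rho^{d+2j},\qquad \beta_j=(2j+1)c_jc_{d+j}.
\]
The positive numbers $\beta_j$ increase, because
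\[
\frac{\beta_{j+1}}{\beta_j}=\frac{2j+3}{2j+2}\cdot\frac{2d+2j+1}{2d+2j+2}\ge\frac{(2j+3)^2}{(2j+2)(2j+4)}>1.
\]
Keeping only the terms with $j\ge k$ gives $\varepsilon\ge\beta_k\rho^{d+2k}$ for every $k\ge0$.

By Wallis' formula, $(j+\frac12)c_j^2$ decreases to $1/\pi$. For $k=\lfloor d/2\rfloor$ we have $k+\frac12\ge d/2$, so
\[
\beta_k\ge\frac2\pi\sqrt{\frac{k+1/2}{d+k+1/2}}\ge\frac{2}{\pi\sqrt3}>\frac13.
\]
Since $d+2k\le2d$, the lower bound follows.

\emph{Proof of (ii).} As $\rho\to0$, the polynomial \eqref{eq:trial} satisfies
\[
p(x)-1=-2c_d\rho^d\cos d\varphi+O(\rho^{d+1})
\]
uniformly in $\varphi$. This gives $\varepsilon\le2c_d\rho^d+O(\rho^{d+1})$. For small $\rho$, the values of $p-1$ at the $d+1$ points $\varphi=j\pi/d$, $0\le j\le d$, alternate in sign. If $\varepsilon$ were smaller than all their moduli, then $p-p_{d,a,b}$ would be a nonzero element of $L_d$ with $d$ positive zeros. This is impossible, so $\varepsilon\ge2c_d\rho^d-O(\rho^{d+1})$. Finally, $2c_d=2^{1-2d}\binom{2d}{d}$. \qed

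\section{Proof of Proposition~\ref{prop:pack}}\label{apx:pack}

Since the factors commute, $P=AB$ and $Q=AC$ are Hermitian. Let $Y$ be the result of the matmul. In the complex case $Y=P+\mathrm iQ$, so $P=(Y+Y^*)/2$ and $Q=(Y-Y^*)/(2\mathrm i)$.

In the real case, extend $P$ and $Q$ by zero to the indices $0$ and $n+1$. Then
\[
Y_{ij}=P_{ij}+Q_{i,j-1},\qquad 1\le i\le n,\quad 1\le j\le n+1.
\]
Using the symmetry of $P$ and $Q$, we obtain for $1\le i,j\le n$
\[
P_{ij}=Y_{ij}-Q_{j-1,i},\qquad Q_{ji}=Y_{j,i+1}-P_{i+1,j}.
\]
The first formula gives column $j$ of $P$ from row $j-1$ of $Q$. The second gives row $j$ of $Q$ from column $j$ of $P$. Row $0$ of $Q$ is zero, so taking $j=1,\dots,n$ recovers both matrices with at most $2n^2$ subtractions. \qed

\section{Proof of Proposition~\ref{prop:eval}}\label{apx:eval}

For $k=1$, compute $M^2$. For $k=2$, also compute $(M^3,M^4)=\pair(M^2;M,M^2)$. In both cases $h(M)$ and $Mh(M)$ are linear combinations of the available powers.

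For $k=3$, write $h=y^4h_1+h_0$ with $\deg h_0,\deg h_1\le3$. After the first two matmuls, $h_i(M)$ and $Mh_i(M)$ are available for $i=0,1$. The third matmul is $\pair(M^4;h_1(M),Mh_1(M))$. Adding $h_0(M)$ and $Mh_0(M)$ to its two outputs gives the result.

For $k=4$ we may assume that $h$ is monic. We first prove \eqref{eq:decomp}, using the following observation.

\emph{If $f$ is a monic real polynomial of degree $2\nu+1$, then there is a monic real polynomial $u$ of degree $\nu$ with $\deg(yu^2-f)\le\nu$.} Indeed, write $u=\sum_iu_iy^i$ with $u_\nu=1$. For $j=1,\dots,\nu$, the coefficient of $y^{2\nu+1-j}$ in $yu^2$ is $2u_{\nu-j}$ plus a polynomial in $u_{\nu-j+1},\dots,u_{\nu-1}$. These coefficients can be matched with those of $f$ one after another.

Apply the observation to $h$ to get a monic $u$ of degree $7$ with $\deg(yu^2-h)\le7$. Choose $t\in\mathbb R$ so that
\[
w=yu^2-h+tu
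\]
is monic of degree $7$. Apply the observation to $w$ to get a monic cubic $v$ with $\deg(yv^2-w)\le3$. Set
\[
g=u-v,\qquad r=2yv+t,\qquad s=yv^2-w+tv.
\]
These polynomials have the required degrees, and
\[
(yg+r)g+s=\big(y(u+v)+t\big)(u-v)+yv^2-w+tv=yu^2+tu-w=h.
\]

By the case $k=3$, three matmuls give $g(M)$, $Mg(M)$ and the powers of $M$ up to $M^4$. Hence $r(M)$, $s(M)$ and $Ms(M)$ are available too. The fourth matmul is
\[
\pair\big(Mg(M)+r(M);\,g(M),\,Mg(M)\big).
\]
Adding $s(M)$ and $Ms(M)$ to its two outputs gives $h(M)$ and $Mh(M)$. \qed

\section{Proof of Proposition~\ref{prop:init}}\label{apx:init}

(i) Each step of \eqref{eq:fejer} is one call of $\pair$. The polynomial $h_\ell$ is a linear combination of $F_0,\dots,F_\ell$, and $yh_\ell$ is the same combination of $S_0,\dots,S_\ell$.

(ii) Since $F_i(0)=4^i$, we have $q_\ell'(0)=h_\ell(0)=\frac{15}{32}2^{\ell+1}$. For real $\theta$ put
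\[
w_\ell(\theta)=\frac12\Big(\sin^2\theta+\sum_{i=0}^{\ell}2^{-i}\sin^2(2^i\theta)\Big).
\]
These functions are nonnegative and nondecreasing in $\ell$. For $0<\theta\le\pi/2$,
\begin{equation}\label{eq:qw}
q_\ell(\sin\theta)=\frac{15}{16}\,\frac{w_\ell(\theta)}{\sin\theta}.
\end{equation}
The identity $\sin^2\theta-\frac14\sin^22\theta=\sin^4\theta$ gives
\begin{equation}\label{eq:rec}
w_0(\theta)=\sin^2\theta,\qquad w_\ell(\theta)=\sin^4\theta+\tfrac12w_{\ell-1}(2\theta)\quad(\ell\ge1).
\end{equation}

We prove by induction that $w_\ell(\theta)\le\frac43|\sin\theta|$ for all real $\theta$. The case $\ell=0$ is clear. Write $s=|\sin\theta|$ and $c=|\cos\theta|$. Then
\[
s^2(1+c)^2=(1-c)(1+c)^3\le\tfrac{27}{16}<\tfrac{16}{9},
\]
so $s^3=(1-c)\,s(1+c)\le\frac43(1-c)$. By \eqref{eq:rec} and the induction hypothesis,
\[
w_\ell(\theta)\le s^4+\tfrac43sc=s\big(s^3+\tfrac43c\big)\le\tfrac43s.
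\]
Together with \eqref{eq:qw}, this gives $0\le q_\ell\le5/4$ on $[0,1]$.

(iii) Let $x=\sin\theta\in[2^{-\ell},1]$ with $0<\theta\le\pi/2$. By \eqref{eq:qw}, we must show that $w_\ell(\theta)\ge\frac45\sin\theta$. Since $2^{-\ell}\le\theta<2$, there is $j\in\{0,\dots,\ell\}$ with $2^j\theta\in[1,2)$.

If $j=0$, then $w_\ell(\theta)/\sin\theta\ge\sin\theta\ge\sin1>4/5$. If $j\ge1$, put $\tau=2^{j-1}\theta\in[\frac12,1)$. By \eqref{eq:rec},
\[
\frac{w_\ell(\theta)}{\sin\theta}\ge\frac{w_j(\theta)}{\theta}\ge\frac{w_1(\tau)}{\tau}=\frac{1-\cos^4\tau}{\tau}.
\]
It remains to show that $f(\tau)=1-\cos^4\tau-\frac45\tau$ is positive on $[\frac12,1]$. We have
\[
f'(\tau)=4\cos^3\tau\sin\tau-\tfrac45,\qquad f''(\tau)=4\cos^2\tau\,(\cos^2\tau-3\sin^2\tau).
\]
The bounds $0.87<\cos\frac12<0.878$, $\sin\frac12>0.47$ and $0<\cos1<0.55$ give $f(\frac12)>0$, $f'(\frac12)>0$ and $f(1)>0$. On $[\frac12,\frac\pi6]$ the function $f$ is convex, hence increasing and positive. On $[\frac\pi6,1]$ it is concave and positive at both ends, hence positive. \qed

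\section{Proof of Theorem~\ref{th:main}}\label{apx:main}

(i) We claim that the following holds whenever the condition of the while loop is tested. The matrices $Z,H,K$ are real polynomials in $G$, we have $K=GZ^2H$, and $XZH=\phi(X)$ for an odd polynomial $\phi$ that maps $[a,1]$ into $[1-\delta,1+\delta]$.

At the first test, $Z=I$, $H=h_\ell(G)$ and $K=Gh_\ell(G)$. Since $2^{-\ell}\le a$, the claim holds with $\phi=q_\ell$ by Proposition~\ref{prop:init}.

Suppose that it holds at some test. After the call of $\pair$ we have $XZ=\phi(X)$ and $M=GZ^2=(XZ)^*(XZ)$. After the update of $H$ and $K$ we have $K=GZ^2H$ and
\[
XZH=p_{2^k,1-\delta,1+\delta}(\phi(X)).
\]
By Proposition~\ref{prop:error}(i), the new polynomial is within $\delta^{2^k}$ of $1$ on $[a,1]$. This proves the claim.

The values of $k$ sum to $J$, so the final error is at most $4^{-2^J}=2^{-2^{J+1}}\le\varepsilon$. The algorithm spends one matmul on $X^*X$, then $\ell$ in the first loop, $k+1$ in each of the $\lceil J/4\rceil$ passes of the second loop, and two on the output. The total is $\ell+J+\lceil J/4\rceil+3$. The stated inequality follows from
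\[
\ell<\log_2(1/a)+1,\qquad J<\log_2\log_2(1/\varepsilon),\qquad \lceil J/4\rceil<J/4+1.
\]

(ii) Let $E$ consist of the first $n$ columns of the $m\times m$ identity. For real $x$ with $a\le|x|\le1$, the matrix $xE$ is an admissible input with polar factor $\operatorname{sign}(x)E$. By \eqref{eq:degree}, the real part of the first entry of the output is a real polynomial $P(x)$ of degree at most $2^N$. Its odd part $p(x)=(P(x)-P(-x))/2$ is within $\varepsilon$ of $1$ on $[a,1]$.

Put $\rho=(1-a)/(1+a)\ge1/3$. A multiple of $x$ has error at least $\rho>\varepsilon$ on $[a,1]$, so $N\ge1$. Hence $p\in L_d$ with $d=2^{N-1}$, and Proposition~\ref{prop:error}(i) gives $\varepsilon\ge\frac13\rho^{2^N}$. This is the first inequality.

For the second, convexity gives $\ln\frac{1+a}{1-a}\le2a\ln3$ for $a\le1/2$. With $\lambda=\log_2(1/\varepsilon)\ge3$ we have $\ln\frac1{3\varepsilon}\ge\lambda(\ln2-\frac13\ln3)$. Therefore
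\[
\frac{\ln\frac1{3\varepsilon}}{\ln\frac{1+a}{1-a}}\ge\frac{\ln2-\frac13\ln3}{2\ln3}\cdot\frac\lambda a>\frac{\lambda}{8a}.
\]
Taking logarithms completes the proof. \qed

\end{document}
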